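\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Eb}{\overline{\mathrm{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\NEF}{\ensuremath{\|\textsf{EF21}\|}}
\newcommand{\NEFM}{\ensuremath{\|\textsf{EF21-SGDM}\|}}
\newcommand{\best}{\min_{0\le k\le K}\E\norm{\nabla f(x^k)}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Normalized Error Feedback under $(L_0,L_1)$-Smoothness:\\ A First-Exit Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Khirirat, Sadiev,
Riabinin, Gorbunov and Richt\'arik that normalized \textsf{EF21} converges at
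the rate $\cO(1/\sqrt K)$ under $(L_0,L_1)$-smoothness. The proof runs the
ordinary $L$-smooth analysis until the \emph{expected} function gap first
exceeds a fixed level. This exit does not have to be ruled out, because it only
improves the bound. No Lyapunov function, weighted summation or exponential
smoothness inequality is needed. We recover the original bound with its exact
constants and for every stepsize, and we replace its doubly exponential factor
by a polynomial. The same three lemmas give the $\cO(1/K^{1/4})$ rate of the
stochastic momentum variant. There we restore a lower-order initialization term
that the original statement omits, and show that it cannot be dropped.
\end{abstract}

\section{Introduction}

In distributed training, clients compress their messages to save communication,
and error feedback compensates for the information lost. The classical theory of
error feedback assumes Lipschitz gradients. A weaker model, suggested by
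measurements on neural networks, is the $(L_0,L_1)$-smoothness of
\citet{zhang}, in which the curvature may grow with the gradient norm.

\citet{source} showed that error feedback converges in this model once the
server normalizes its step. Their main result, Theorem~1, concerns \NEF{}, the
normalized form of \textsf{EF21}. It allows arbitrarily heterogeneous clients
and a stepsize chosen without knowledge of $L_0$ or $L_1$. Their Theorem~2
treats the stochastic method \NEFM{}.

The obstacle in both theorems is that the local smoothness constants are random
and vary along the trajectory. The original proofs carry them through every
recursion. This leads to Lyapunov functions that may grow geometrically, and
then to weighted sums that compensate for the growth. We show that the varying
constants can be replaced by a single number at the outset.

\subsection{Contributions}

\paragraph{$\bullet$ A reduction to the smooth case.}
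Lemma~\ref{lem:smooth} shows, directly from the definition, that the local
smoothness constant is bounded by an affine function of the function gap. Its
mean is therefore at most a fixed $L$ while the expected gap stays below a level
$V$. Lemma~\ref{lem:exit} shows that only the iterations before the first
crossing of this level need to be analyzed.

\paragraph{$\bullet$ The main theorem at full strength.}
With this reduction, the convergence of \NEF{} follows from one geometric
series. We obtain the bound of \citet[Theorem~1]{source} for all $K\ge0$ and
$\gamma_0>0$, as a consequence of a sharper bound that contains no exponentials.

\paragraph{$\bullet$ Extension to stochastic gradients.}
No further lemma is needed for \NEFM{}. We obtain the bound of
\citet[Theorem~2]{source}, with a necessary correction of order $1/K$ when the
estimators start at zero.

\begin{table}[h]
\centering\small
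\begin{tabular}{lll}
 & \textbf{\citet{source}} & \textbf{This paper}\\ \hline
Imported results & \citet[Prop.~3.2]{chen}, & none\\
 & \citet[Lemma~2.2]{gorbunov} & \\
Lemmas for \NEF{} & six & three\\
Further lemmas for \NEFM{} & three & none\\
Lyapunov functions & one for each method & none\\
Summation over iterations & geometric weights & unweighted\\
Dependence on $L_1\gamma_0$ for \NEF{} & doubly exponential & quadratic\\ \hline
\end{tabular}
\caption{Ingredients of the two analyses. Throughout, statements of
\citet{source} refer to the arXiv version.}
\end{table}

\section{Related Works}

\paragraph{Error feedback.}
Error feedback goes back to \citet{seide}. \textsf{EF21} is due to
\citet{ef21}, and its momentum version to \citet{ef21m}. The normalized
algorithms and their rates under generalized smoothness are due to
\citet{source}, and also appear in the thesis of \citet{thesis}. Subsequent work
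considers non-Euclidean steps \citep{muon}, other momentum rules
\citep{sadiev} and Byzantine clients \citep{bolatov}. We know of no simpler
proof of the original theorems in the later literature. We keep two ideas from
\citet{source}. One is the first-moment recursion for the compression error,
reproved in Lemma~\ref{lem:track}. The other is to control client $i$ through
$f_i-f_i^{\inf}$, as \citet{khaled} did for smooth functions.

\paragraph{Generalized smoothness.}
We use the symmetric condition of \citet{chen}. It is known that such conditions
bound the curvature by an affine function of the gap; see \citet{alimisis} and,
for convex finite sums, \citet{rudomanov}. Lemma~\ref{lem:smooth} is a direct
proof of this fact, with constants small enough for our purpose.

The closest precedent for our argument is \citet{li}, who apply the smooth
analysis while the function value stays below a threshold. For \textsf{SGD},
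they use a random stopping time and prove that an early exit is unlikely. Our
argument differs in two respects. We stop the sequence of expectations, so the
exit index is deterministic. We also allow an early exit, so nothing has to be
proved about when it occurs.

\paragraph{Normalization and momentum.}
The inequality \eqref{eq:angle} for a normalized step, and the splitting of the
momentum error into bias and noise, come from the analysis of \citet{cutkosky}.
\citet{hubler} extended that analysis to $(L_0,L_1)$-smooth functions. They also
proved that an exponential dependence on $L_1$ is unavoidable for
parameter-agnostic stepsizes that decay as a power of the iteration counter.
This does not conflict with our polynomial bounds, whose stepsize is constant
and depends on the horizon $K$.

\section{Preliminaries}

\paragraph{Notations.}
The norm is Euclidean, and $g/\norm g$ means $0$ when $g=0$. For random vectors
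$a_1,\dots,a_n$ held by the clients, we write
$\Eb\norm{a_i}:=\frac1n\sum_{i=1}^n\E\norm{a_i}$. Dropping the client index
denotes the average $a:=\frac1n\sum_i a_i$, so that $\E\norm a\le\Eb\norm{a_i}$.

\paragraph{Problem formulation.}
Given differentiable functions $f_1,\dots,f_n:\R^d\to\R$, we seek an
approximate stationary point of $f:=\frac1n\sum_{i=1}^n f_i$.

\paragraph{Assumptions.}
We work under the hypotheses of \citet{source}.

\begin{assumption}[Lower bounds]\label{as:low}
The numbers $f^{\inf}:=\inf f$ and $f_i^{\inf}:=\inf f_i$ are finite.
\end{assumption}

\begin{assumption}[Generalized smoothness]\label{as:smooth}
There are $L_0,L_1>0$ such that, for all $i$ and all $x,y\in\R^d$,
\[
\norm{\nabla f_i(x)-\nabla f_i(y)}\le
\Big(L_0+L_1\sup_{w\in[x,y]}\norm{\nabla f_i(w)}\Big)\norm{x-y}.
\]
\end{assumption}

\begin{assumption}[Contractive compressors]\label{as:comp}
There is $\alpha\in(0,1]$ such that
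$\E\norm{\cC^k(w)-w}^2\le(1-\alpha)\norm w^2$ for all $k$ and $w\in\R^d$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
For all $i$ and $x$, we have $\E\nabla f_i(x;\xi_i)=\nabla f_i(x)$ and
$\E\norm{\nabla f_i(x;\xi_i)-\nabla f_i(x)}^2\le\sigma^2$.
\end{assumption}

The usual conventions apply. The supremum over the segment $[x,y]$ is finite,
each round of compression uses fresh randomness, and the samples are independent
across clients and iterations.

\paragraph{Algorithms.}
Both methods start from a fixed $x^0$ and from estimators $g_i^{-1}$. For
$k=0,\dots,K$, they compute
\begin{equation}\label{eq:alg}
g_i^k=g_i^{k-1}+\cC^k(v_i^k-g_i^{k-1}),\qquad
x^{k+1}=x^k-\gamma\frac{g^k}{\norm{g^k}}.
\end{equation}
They differ only in the vectors $v_i^k$. We use the abbreviations
\begin{gather*}
T:=K+1,\qquad \rho:=\sqrt{1-\alpha},\qquad
c:=\frac12+\frac{2\rho}{1-\rho},\qquad r:=\frac1{3L_1},\\
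\delta^k:=\E f(x^k)-f^{\inf},\qquad
\delta^{\inf}:=\frac1n\sum_{i=1}^n(f^{\inf}-f_i^{\inf})\ge0,\qquad
A_k:=\Eb\norm{v_i^k-g_i^k}.
\end{gather*}
The effective smoothness constant at level $V\ge0$ is
\[
\ell(V):=2L_0+6L_1^2(V+\delta^{\inf}).
\]
Each $\delta^k$ is finite, since $\norm{x^k-x^0}\le k\gamma$.

\section{Normalized Error Feedback (\NEF{})}

The method \NEF{} is \eqref{eq:alg} with $v_i^k=\nabla f_i(x^k)$ and arbitrary
$g_i^{-1}\in\R^d$.

\begin{theorem}[Convergence of \NEF{}]\label{thm:det}
Let Assumptions~\ref{as:low}--\ref{as:comp} hold. Run \NEF{} with
$\gamma=\gamma_0/\sqrt{K+1}$, where $K\ge0$ and $\gamma_0>0$ are arbitrary, and
put $V^0:=\delta^0+\frac{2\gamma A_0}{1-\rho}$. Then
\begin{equation}\label{eq:sharp}
\best\le c\gamma\,\ell(V^0)+
\begin{cases}V^0/(\gamma T)&\text{if }\gamma\le r,\\
V^0/r&\text{if }\gamma>r.\end{cases}
\end{equation}
Consequently, with $c_0=cL_0$, $c_1=cL_1$ and $B=2c_0+8L_1c_1\delta^{\inf}$,
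\begin{equation}\label{eq:orig}
\best\le
\frac{V^0\exp\big(8c_1L_1\exp(L_1\gamma_0)\gamma_0^2\big)}{\gamma_0\sqrt{K+1}}
+B\,\frac{\gamma_0\exp(L_1\gamma_0)}{\sqrt{K+1}}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:orig} is Theorem~1 of \citet{source}. As in their proof,
$V^0$ is taken in expectation when $\cC^0$ is random. The proof in
Appendix~\ref{app:det} shows that the exponential multiplying $V^0$ can be
replaced by $1+24c_1L_1\gamma_0^2$, and the one multiplying $B$ by $1$.

\paragraph{Why the exit is harmless.}
As long as $\delta^k\le V^0$, the method satisfies in expectation the
inequalities of an $L$-smooth problem with $L=\ell(V^0)$. After $t$ such steps,
the smooth analysis gives
\[
\min_{k<t}\E\norm{\nabla f(x^k)}\le\frac{V^0-\delta^t}{\gamma t}+c\gamma L.
\]
One normally discards $\delta^t$ and needs $t$ to be large. We keep it. If the
analysis has to stop early, the reason is that $\delta^t>V^0$, and then the
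first term is negative.

\section{Normalized Error Feedback with Stochastic Gradients \& Momentum (\NEFM{})}

The method \NEFM{} is \eqref{eq:alg} with
\[
v_i^{-1}=\nabla f_i(x^0;\xi_i^0),\qquad
v_i^k=(1-\eta)v_i^{k-1}+\eta\nabla f_i(x^k;\xi_i^k).
\]
In particular, $v_i^0=v_i^{-1}$. The $g_i^{-1}$ may be any fixed vectors, or may
be set to $v_i^{-1}$.

\begin{theorem}[Convergence of \NEFM{}]\label{thm:sto}
Let Assumptions~\ref{as:low}--\ref{as:var} hold, and run \NEFM{} with
$0<\gamma\le r$ and $0<\eta\le1$. Put
$V:=\delta^0+\frac{2\gamma A_0}{1-\rho}+\frac{2\gamma\sigma}{\eta\sqrt n}$ and
$\kappa:=c+\frac{2(1-\eta)}{\eta}$. Then
\begin{equation}\label{eq:sto}
\best\le\frac{V}{\gamma T}+\kappa\gamma\,\ell(V)
+\Big(\frac{4\rho\eta}{1-\rho}+2\sqrt{\frac\eta n}\Big)\sigma.
\end{equation}
In particular, if $\eta=T^{-1/2}$ and $\gamma=\gamma_0T^{-3/4}$ with
$0<\gamma_0\le\frac1{16L_1}\min\{(1-\rho)\sqrt T,1\}$, then
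\begin{equation}\label{eq:rate}
\begin{split}
\best\le{}&\frac{2\delta^0/\gamma_0+6\sigma/\sqrt n+2\gamma_0\ell(0)}{T^{1/4}}\\
&+\frac{\rho}{1-\rho}\Big(\frac{4\sigma}{T^{1/2}}
+\frac{2\gamma_0\ell(0)}{T^{3/4}}\Big)+\frac{4A_0}{(1-\rho)T}.
\end{split}
\end{equation}
\end{theorem}

\paragraph{Comparison with the original statement.}
We have $\ell(0)\le6(L_0+L_1^2\delta^{\inf})$ and
$\frac\rho{1-\rho}\le\frac{2\sqrt{1-\alpha}}\alpha$. Apart from its last term,
\eqref{eq:rate} is therefore the bound of \citet[Theorem~2]{source}, under the
same stepsize conditions. The last term vanishes if $g_i^{-1}=v_i^{-1}$.

The original theorem takes $g_i^{-1}=0$. Then $A_0\le\rho(\sigma+G_0)$, where
$G_0:=\frac1n\sum_i\norm{\nabla f_i(x^0)}$. The part involving $\sigma$ is
absorbed by the $T^{-1/2}$ term, and what remains is
\begin{equation}\label{eq:extra}
\cO\Big(\frac{\sqrt{1-\alpha}}{\alpha}\cdot\frac{G_0}{T}\Big).
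\end{equation}
The original proof loses this term by using $A_0\le\rho\sigma$, although the
first message compresses the whole stochastic gradient and not just its noise.
For a fixed problem and fixed $\gamma_0$, the term \eqref{eq:extra} is of lower
order, so the original bound holds as $K\to\infty$. As a bound with absolute
constants, it is false without such a term; see Appendix~\ref{app:example}.

\paragraph{Parameter-agnostic stepsizes.}
Inequality \eqref{eq:sto} needs only $\gamma\le r$. With $\eta=T^{-1/2}$ and
$\gamma=\gamma_0T^{-3/4}$, it gives the rate $\cO(T^{-1/4})$ for \emph{every}
$\gamma_0>0$ once $T^{3/4}\ge3L_1\gamma_0$. Thus neither $L_1$ nor $\alpha$ has
to be known.

\section{Conclusion and Future Works}

Stopping the expected function gap at its first exit reduces the analysis of
both normalized error feedback methods to the smooth case. The reduction uses no
property of the gradient estimator beyond its tracking error, so it may be
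useful for other normalized methods. It relies on the guarantee being a minimum
over the iterations, as in the original theorems, and says nothing about the
iterates after the exit.

\appendix

\section{Lemmas}

Assumptions~\ref{as:low}--\ref{as:comp} are in force. The three lemmas concern
the functions, the normalized step and the compressor, in that order.

\begin{lemma}[Local smoothness]\label{lem:smooth}
Let $M_i(x):=2L_0+6L_1^2(f_i(x)-f_i^{\inf})$. If $\norm{y-x}\le r$, then
\begin{align}
\norm{\nabla f_i(y)-\nabla f_i(x)}&\le M_i(x)\norm{y-x},\label{eq:lip}\\
f_i(y)&\le f_i(x)+\inp{\nabla f_i(x)}{y-x}+\tfrac12M_i(x)\norm{y-x}^2.
\label{eq:quad}
\end{align}
\end{lemma}

\begin{proof}
Put $p:=\norm{\nabla f_i(x)}$, $H:=\frac32(L_0+L_1p)$ and
$S:=L_0+L_1\sup_{w\in[x,y]}\norm{\nabla f_i(w)}$.
Assumption~\ref{as:smooth} gives $\norm{\nabla f_i(w)}\le p+Sr$ for
$w\in[x,y]$. Hence $S\le L_0+L_1p+S/3$, that is, $S\le H$. So \eqref{eq:lip}
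holds on the whole ball with $H$ in place of $M_i(x)$. By integration along
$[x,y]$, so does \eqref{eq:quad}.

It remains to show that $H\le M_i(x)$. The quadratic bound just proved, applied
at $y=x-r\nabla f_i(x)/\norm{\nabla f_i(x)}$, gives
$rp\le f_i(x)-f_i^{\inf}+Hr^2/2$. Multiplying by $3L_1^2$ and adding $L_0$,
\[
\tfrac23H=L_0+L_1p\le L_0+3L_1^2(f_i(x)-f_i^{\inf})+\tfrac16H
=\tfrac12M_i(x)+\tfrac16H.\qedhere
\]
\end{proof}

\begin{lemma}[First exit]\label{lem:exit}
Let $x^{k+1}=x^k-\gamma g^k/\norm{g^k}$ for $k=0,\dots,K$, where
$0<\gamma\le r$ and the $g^k$ are arbitrary random vectors. Fix a number
$V\ge\delta^0$ and put $L:=\ell(V)$. Let $t$ be the first index in
$\{1,\dots,K\}$ with $\delta^t>V$, or $t=T$ if there is none. Then
\begin{equation}\label{eq:drift}
\Eb\norm{\nabla f_i(x^{k+1})-\nabla f_i(x^k)}\le L\gamma
\qquad\text{for }0\le k<t.
\end{equation}
Moreover, if a number $\varepsilon$ satisfies
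\begin{equation}\label{eq:budget}
\sum_{k<t}\E\norm{g^k-\nabla f(x^k)}\le\frac{V-\delta^0}{2\gamma}+t\varepsilon,
\end{equation}
then
\[
\best\le\frac V{\gamma T}+2\varepsilon+\frac{L\gamma}2.
\]
\end{lemma}

\begin{proof}
The index $t$ is deterministic, and for $k<t$ we have
$\frac1n\sum_i\E M_i(x^k)=\ell(\delta^k)\le L$. Thus \eqref{eq:lip} gives
\eqref{eq:drift}. Next, any vectors $a,g$ satisfy
\begin{equation}\label{eq:angle}
\inp{a}{g/\norm g}\ge\norm g-\norm{g-a}\ge\norm a-2\norm{g-a}.
\end{equation}
Averaging \eqref{eq:quad} over $i$ and taking expectations, we get for $k<t$
\[
\delta^{k+1}\le\delta^k-\gamma\E\norm{\nabla f(x^k)}
+2\gamma\E\norm{g^k-\nabla f(x^k)}+\frac{L\gamma^2}2.
\]
Sum over $k<t$, use \eqref{eq:budget}, and divide by $\gamma t$:
\[
\frac1t\sum_{k<t}\E\norm{\nabla f(x^k)}
\le\frac{V-\delta^t}{\gamma t}+2\varepsilon+\frac{L\gamma}2.
\]
The first term on the right is negative if $t<T$, and is at most $V/(\gamma T)$
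if $t=T$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
Let $1\le t\le T$ and $D\ge0$. If the vectors in \eqref{eq:alg} satisfy
$\Eb\norm{v_i^{k+1}-v_i^k}\le D$ for $0\le k<t-1$, then
\[
\sum_{k<t}\E\norm{g^k-v^k}\le\frac{A_0}{1-\rho}+t\,\frac{\rho D}{1-\rho}.
\]
\end{lemma}

\begin{proof}
Apply Assumption~\ref{as:comp} and Jensen's inequality conditionally on the
input of the compressor. For $k<t-1$, this gives
$A_{k+1}\le\rho\,\Eb\norm{v_i^{k+1}-g_i^k}\le\rho(A_k+D)$. Hence
$\E\norm{g^k-v^k}\le A_k\le\rho^kA_0+\frac{\rho D}{1-\rho}$ for $k<t$. Sum over
$k$.
\end{proof}

\section{Convergence Proof for \NEF{} (Theorem~\ref{thm:det})}\label{app:det}

\paragraph{Proof of \eqref{eq:sharp}.}
Put $L:=\ell(V^0)$. If $\gamma\le r$, apply Lemma~\ref{lem:exit} with $V=V^0$.
By \eqref{eq:drift}, Lemma~\ref{lem:track} applies with $D=L\gamma$. Its
conclusion is exactly \eqref{eq:budget} with
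$\varepsilon=\frac{\rho L\gamma}{1-\rho}$, and
$2\varepsilon+L\gamma/2=c\gamma L$.

If $\gamma>r$, the starting point already satisfies the bound. Indeed,
Lemma~\ref{lem:exit} for one exact step of length $r$ (that is, $K=0$,
$g^0=\nabla f(x^0)$, $V=V^0$ and $\varepsilon=0$) gives
$\norm{\nabla f(x^0)}\le V^0/r+Lr/2\le V^0/r+c\gamma L$. \qed

\paragraph{Proof of \eqref{eq:orig}.}
It remains to compare constants. Let $q:=c_1L_1\gamma_0^2=cL_1^2\gamma^2T$, and
note that $\gamma T=\gamma_0\sqrt{K+1}$. Since $c\,\ell(0)\le B$,
\[
c\gamma\,\ell(V^0)\le B\gamma+6q\,\frac{V^0}{\gamma T}.
\]
If $\gamma\le r$, the total coefficient of $V^0/(\gamma T)$ is thus at most
$1+6q\le\exp(8q)$. If $\gamma>r$, then $1/r\le9L_1^2\gamma\le18q/(\gamma T)$, so
the coefficient is at most $24q$. In this case $L_1\gamma_0>1/3$, and the
inequality $es\le e^s$ gives
$24q\le e\cdot8e^{1/3}q\le\exp(8q\exp(L_1\gamma_0))$. \qed

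\section{Convergence Proof for \NEFM{} (Theorem~\ref{thm:sto})}

\paragraph{Proof of \eqref{eq:sto}.}
Take $t$ and $L=\ell(V)$ from Lemma~\ref{lem:exit}. We verify
\eqref{eq:budget}. Write
\[
h_i^k:=\nabla f_i(x^{k+1})-\nabla f_i(x^k),\qquad
\zeta_i^k:=\nabla f_i(x^k;\xi_i^k)-\nabla f_i(x^k).
\]
The momentum update gives $v_i^k=\nabla f_i(x^k)+b_i^k+z_i^k$, where
\[
b_i^0=0,\quad b_i^{k+1}=(1-\eta)(b_i^k-h_i^k),\qquad
z_i^0=\zeta_i^0,\quad z_i^{k+1}=(1-\eta)z_i^k+\eta\zeta_i^{k+1}.
\]
By \eqref{eq:drift}, Assumption~\ref{as:var} and induction, we have for $k<t$
\begin{equation}\label{eq:bz}
\Eb\norm{b_i^k}\le\frac{1-\eta}\eta L\gamma,\qquad \Eb\norm{z_i^k}\le\sigma.
\end{equation}
The $\zeta_i^k$ are pairwise orthogonal in $L^2$. Therefore
$\E\norm{z^0}^2\le\sigma^2/n$ and
$\E\norm{z^{k+1}}^2\le(1-\eta)^2\E\norm{z^k}^2+\eta^2\sigma^2/n$, which yields
$\E\norm{z^k}^2\le((1-\eta)^{2k}+\eta)\sigma^2/n$. Taking square roots and
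summing,
\begin{equation}\label{eq:mom}
\sum_{k<t}\E\norm{v^k-\nabla f(x^k)}\le\frac\sigma{\eta\sqrt n}
+t\Big(\frac{1-\eta}\eta L\gamma+\sigma\sqrt{\frac\eta n}\Big).
\end{equation}
Moreover, $v_i^{k+1}-v_i^k=\eta(h_i^k+\zeta_i^{k+1}-b_i^k-z_i^k)$. By
\eqref{eq:drift} and \eqref{eq:bz}, Lemma~\ref{lem:track} applies with
$D=L\gamma+2\eta\sigma$. Adding its conclusion to \eqref{eq:mom} gives
\eqref{eq:budget} with
\[
\varepsilon=\frac{\rho(L\gamma+2\eta\sigma)}{1-\rho}
+\frac{1-\eta}\eta L\gamma+\sigma\sqrt{\frac\eta n},
\]
and Lemma~\ref{lem:exit} gives \eqref{eq:sto}. \qed

\paragraph{Proof of \eqref{eq:rate}.}
The stated parameters satisfy $\gamma\le r$,
$\kappa\le2\sqrt T+\frac{2\rho}{1-\rho}$ and
$L_1^2\gamma_0^2\le\frac1{256}\min\{(1-\rho)\sqrt T,1\}$. Hence
\[
6\kappa L_1^2\gamma^2T\le
12L_1^2\gamma_0^2\Big(1+\frac1{(1-\rho)\sqrt T}\Big)\le\frac{24}{256}<1.
\]
Since $\ell(V)=\ell(0)+6L_1^2V$, the first two terms of \eqref{eq:sto} sum to at
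most
\[
\frac{2V}{\gamma T}+\kappa\gamma\,\ell(0)\le
\frac{2\delta^0}{\gamma_0T^{1/4}}+\frac{4A_0}{(1-\rho)T}+\frac{4\sigma}{\sqrt{nT}}
+\frac{2\gamma_0\ell(0)}{T^{1/4}}
+\frac{\rho}{1-\rho}\cdot\frac{2\gamma_0\ell(0)}{T^{3/4}}.
\]
Add the last term of \eqref{eq:sto}, and use
$4\sigma/\sqrt{nT}\le4\sigma/(\sqrt n\,T^{1/4})$. \qed

\section{The Initialization Term Cannot Be Dropped}\label{app:example}

This example is not used in the proofs above. Fix $K$ and put $R:=2^{K+5}T$.
Take $d=1$, $n=2$, $\sigma=0$, $x^0=1$, $g_i^{-1}=0$, and
\[
f_1(x)=\tfrac12(x-R)^2,\qquad f_2(x)=\tfrac12(x+R)^2,\qquad
\cC^k(w)=w-\tfrac12\max\{w,0\}.
\]
The assumptions hold with $L_0=1$, $L_1=1/R$ and $\alpha=3/4$, and
$\delta^0=L_1^2\delta^{\inf}=1/2$. The choice $\gamma_0=1$ is admissible in
\eqref{eq:rate}, because $R\ge32$. Without its last term, \eqref{eq:rate} would
be $\cO(T^{-1/4})$ with an absolute constant.

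We claim that $x^k=1+k\gamma$ for all $k\le K$. Suppose that this holds up to
index $k$. For $j\le k$, each $v_i^j$ is an exponential moving average of an
increasing sequence, so it is nondecreasing in $j$ and at most $f_i'(x^j)$. The
residuals
\[
a_i^j:=v_i^j-g_i^j=\tfrac12\max\{v_i^j-g_i^{j-1},0\}
\]
are nonnegative, with $a_2^0\ge R/2$ and $a_2^j\ge a_2^{j-1}/2$ for
$1\le j\le k$. Therefore
\[
g^k=v^k-\tfrac12(a_1^k+a_2^k)\le x^k-2^{-k-2}R\le T-8T<0,
\]
and $x^{k+1}=x^k+\gamma$. This proves the claim. Since $f'(x)=x$, we get
$\min_{k\le K}|f'(x^k)|=1$ for every $K$.

\end{document}
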